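\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{A dimension-free bang-bang principle for linear discrete-time systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} For a controllable hyperbolic linear system in discrete time, we estimate how much of the control set survives when a convex control range is replaced by a compact set with the same convex hull. Let $h$ be the larger of the invariance entropies of the system and of its time reversal. For small $h$, the closure of the new control set contains the old one scaled by $1-O(h)$. The constant depends on the control range, but neither on the system matrices nor on the state dimension. For the vertices of a centered cube the constant is absolute, and the order $h$ is optimal. We also bound the resulting change of the invariance pressure. The main tool, proved here, is a version of the Marcus--Spielman--Srivastava theorem which controls all partial sums simultaneously.

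\textbf{MSC 2020.} 93B05, 93C55, 37B40, 11K38, 28A80

\section{Introduction}

We study linear control systems
\begin{equation}
x_{k+1}=Ax_{k}+Bu_{k},\qquad u_{k}\in\Omega\subset\R^{m}, \label{sys}
\end{equation}
in $\R^d$, where $A$ is invertible and hyperbolic and $(A,B)$ is controllable. Suppose first that the control range is a compact convex neighborhood $U$ of the origin. Colonius, Cossich, and Santana \cite{CCS} show that there is exactly one control set $D$ with nonvoid interior and that it is bounded. They also show that its invariance pressure is $h^{+}+\min f$, where $f$ is the potential and the invariance entropy $h^{+}$ is the logarithm of the modulus of the unstable determinant. See Kawan \cite{Kawan} for the interpretation of $h^+$ as a data rate.

In continuous time, convexity of the control range costs nothing: by the bang-bang principle, a compact range and its convex hull have the same reachable sets, cf.\ Hermes and LaSalle \cite{HL}. In discrete time this is false, although the control ranges of switches and digital actuators are finite. We ask how much of $D$ is lost if only values in a compact set $\Omega$ with $\conv\Omega=U$ are available.

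The classical discrete substitute for the bang-bang principle, cf.\ Artstein \cite{Art}, allows up to $d$ control values which are not extreme, so it does not answer this question. Chitour and Piccoli \cite{CP} and Bicchi, Marigo, and Piccoli \cite{BMP} study density and discreteness of reachable sets for finite $\Omega$. The closest results concern interior points of self-affine sets. After planar results of Dajani, Jiang, and Kempton \cite{DJK} and others, Hare and Sidorov \cite{HS} proved that $\{\sum_k\pm M^{k}b\}$ has nonvoid interior if $M$ is contracting, $b$ is cyclic, and $|\det M|\geq2^{-1/d}$. They asked for a bound independent of $d$. Feng and Feng \cite{FF} give sufficient conditions for interior points for almost all translation vectors. These theorems do not say what portion of the convex hull is filled.

We show that the loss is governed by the invariance entropy, uniformly in the dimension. Let $h$ be the maximum of $h^{+}$ and the corresponding quantity $h^{-}$ for the time reversed system. System (\ref{sys}) has a control set $D_{\Omega}$ whose closure contains all other control sets. Theorem \ref{main} states that
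\begin{equation}
\theta\overline{D}\subset\overline{D_{\Omega}}\subset\overline{D}\qquad\text{if }\ \theta:=1-C(e^{2h}-1)\geq0, \label{intro}
\end{equation}
where $C$ depends only on $m$ and on the asymmetry of $U$. No genericity assumption is needed. If every input takes $N$ equally spaced values from $-1$ to $1$, then $C=C_{0}/(N-1)$ with an absolute constant $C_{0}$, and a planar example gives a matching lower bound. Thus, for small $h$, the largest possible loss over all systems of all dimensions is of exact order $h/(N-1)$. Our $C_{0}$ is very large. For symmetric $U$, Proposition \ref{explicit} therefore adds a bound of the weaker order $\sqrt{h}$ with small constants.

The proof of (\ref{intro}) uses discrepancy theory. Lemma \ref{signing} is an adaptive form of the signing theorem behind the recent solution of the Koml\'{o}s problem by Guo, Fang, and Lu \cite{GFL}. Our proof of it adapts the splitting argument of Karingula and Lovett \cite{KL} to a set operation going back to Banaszczyk \cite{Ban}. Akbas and Sra \cite{AS} have used that signing theorem to reprove the Kadison--Singer theorem of Marcus, Spielman, and Srivastava \cite{MSS}. We need a stronger statement, in which every partial sum is bounded in its own metric, because the modes of $A$ may have very different time scales. It is obtained from a probability density generated by a feedback law. The feedback is inspired by the barrier arguments of Batson, Spielman, and Srivastava \cite{BSS} and of Cohen, Musco, and Pachocki \cite{CMP}. All discrepancy results used below are proved in full.

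Section \ref{s2} describes $\overline{D_{\Omega}}$ by two series. Section \ref{s3} proves the balancing theorem, and Section \ref{s4} deduces a bang-bang theorem for general series. Section \ref{s5} contains the main result, and Section \ref{s6} applies it to invariance pressure.

\section{Control sets for nonconvex control ranges\label{s2}}

Throughout, $A\in Gl(d,\R)$ has no eigenvalue of modulus one, $(A,B)$ is controllable, $\Omega$ is compact, and $U:=\conv\Omega$ is a neighborhood of $0$. Fix $\kappa\geq1$ with $-U\subset\kappa U$. One can take $\kappa=1$ for symmetric $U$, and $\kappa=m$ if $0$ is the centroid of $U$.

We write $\varphi(k,x,u)$ for the solutions of (\ref{sys}), and $\mathbf{R}(x)$ for the set of points reachable from $x$ at some time $k\in\N=\{1,2,\dots\}$.

\begin{definition}
A control set is a nonvoid set $D'\subset\R^d$ which is maximal with the following properties: (i) $D'\subset\overline{\mathbf{R}(x)}$ for all $x\in D'$; (ii) from every $x\in D'$ some solution remains in $D'$ for all positive times.
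\end{definition}

Two control sets which intersect are equal. Let $\pi^{+}$ and $\pi^{-}$ be the spectral projections onto the unstable and the stable subspace, let $A^{\pm}$ be the restrictions of $A$ to these subspaces, and put
\[
h^{+}=\log|\det A^{+}|,\qquad h^{-}=-\log|\det A^{-}|,\qquad h=\max\{h^{+},h^{-}\}.
\]
For a trivial subspace the corresponding number is $0$. For the convex range $U$, the control set with nonvoid interior is denoted by $D$, cf.\ \cite[Theorem 18]{CCS}. Define
\[
\Gamma_{k}^{+}=-A^{-k}\pi^{+}B,\quad\Gamma_{k}^{-}=A^{k-1}\pi^{-}B,\quad F^{\pm}(\Omega)=\Big\{\sum_{k\geq1}\Gamma_{k}^{\pm}u_{k}\ \Big|\ u_{k}\in\Omega\Big\}.
\]

\begin{proposition}\label{structure}
Every control set of (\ref{sys}) is contained in the compact set $F^{-}(\Omega)+F^{+}(\Omega)$, and exactly one control set, denoted by $D_{\Omega}$, is dense in it. Moreover, $D_{U}=D$.
\end{proposition}

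\begin{proof}
If $x$ lies in a control set, then (i) and (ii) yield arbitrarily large $n$ and controls $u$ such that $y=\varphi(n,x,u)$ is arbitrarily close to $x$. The identities
\[
\pi^{-}y=A^{n}\pi^{-}x+\sum_{k=1}^{n}\Gamma_{k}^{-}u_{n-k},\qquad\pi^{+}x=A^{-n}\pi^{+}y+\sum_{k=1}^{n}\Gamma_{k}^{+}u_{k-1}
\]
give $\pi^{\pm}x\in F^{\pm}(\Omega)$ in the limit.

The continuous map
\begin{equation}
\chi(u)=\sum_{k\geq1}\big(\Gamma_{k}^{-}u_{-k}+\Gamma_{k}^{+}u_{k-1}\big) \label{coding}
\end{equation}
sends $\Omega^{\mathbb{Z}}$ onto $F^{-}(\Omega)+F^{+}(\Omega)$, and it sends the left shift of $u$ to $A\chi(u)+Bu_{0}$. Choose $u$ such that every tail of its forward shift orbit is dense. The image of this orbit satisfies (i) and (ii). By Zorn's lemma it lies in a control set, which is then dense. The union of two dense control sets satisfies (i) and (ii), so they coincide. Finally, $D_{U}$ meets the interior of $D$, hence $D_U=D$.
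\end{proof}

\begin{remark}
By (\ref{coding}), $\overline{D_{\Omega}}$ is kept invariant by a static feedback with values in $\Omega$. Closures cannot be avoided when $D_\Omega$ is compared with $D$. For $x_{k+1}=2x_{k}\pm1$ one has $\overline{D_{\Omega}}=[-1,1]$, but $D_{\Omega}$ contains no rational point, since such points have discrete reachable sets.
\end{remark}

The entropy enters through a standard identity for Gramians. We regard $\Gamma_{k}^{\pm}$ as matrices with values in the respective subspace.

\begin{lemma}\label{gram}
Fix a sign for which the subspace is nontrivial, and let $\Gamma_{k}=\Gamma_{k}^{\pm}$. Then $W_{k}=\sum_{\nu>k}\Gamma_{\nu}\Gamma_{\nu}^{\top}$ is positive definite and
\[
\tr(\Gamma_{k}^{\top}W_{k}^{-1}\Gamma_{k})\leq e^{2h^{\pm}}-1\quad\text{for all }k\in\N.
\]
\end{lemma}

\begin{proof}
In both cases $\Gamma_{k}=\tilde{A}^{-k}\tilde{B}$ for a controllable pair with $\tilde{A}$ expanding and $|\det\tilde{A}|=e^{h^{\pm}}$. Hence $W_{0}$ is positive definite, $W_{k}=\tilde{A}^{-k}W_{0}(\tilde{A}^{-k})^{\top}$, and $\Gamma_{k}^{\top}W_{k}^{-1}\Gamma_{k}=\tilde{B}^{\top}W_{0}^{-1}\tilde{B}=:P$. Taking determinants in $\tilde{A}W_{0}\tilde{A}^{\top}=W_{0}+\tilde{B}\tilde{B}^{\top}$ gives $e^{2h^{\pm}}=\det(I+P)\geq1+\tr P$.
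\end{proof}

\section{Balancing vectors and matrices\label{s3}}

We write $\preceq$ for the order on symmetric matrices, $e_k$ for the standard basis vectors, and $K\ominus I=\{x\mid x+I\subset K\}$. A probability density $p$ is called tame if $\sqrt{p}$ is Lipschitz with compact support. Its Fisher information in direction $a$ is $J_{a}(p)=4\int(\partial_{a}\sqrt{p})^{2}$. One has
\begin{equation}
\Vert p(\cdot+a)-p\Vert_{1}\leq\sqrt{J_{a}(p)},\qquad J_{(a,b)}(p\otimes q)=J_{a}(p)+J_{b}(q). \label{fisher}
\end{equation}
The first relation follows from the Cauchy--Schwarz inequality, and the second from $\int\partial_{a}p=0$.

An offset rule is a family of functions $\beta_{k}:\{\pm1\}^{k-1}\rightarrow[-\frac12,\frac12]$, $1\leq k\leq n$. Given such a rule and $\sigma\in\{\pm1\}^{n}$, we put
\[
\xi_{k}=\sigma_{k}-\beta_{k}(\sigma_{1},\dots,\sigma_{k-1}).
\]

\begin{lemma}\label{signing}
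Let $p$ be a tame density on $\R^{r}$ with barycenter $\mu$ which vanishes outside a convex set $K$. Suppose that $J_{a_{k}}(p)\leq1/160$ for $1\leq k\leq n$. Then for every offset rule there are signs with $\mu+\sum_{k}\xi_{k}a_{k}\in K$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} Let $I_{k}=[-a_{k},a_{k}]$. For a convex set $Q$ and $s\in[0,1]$ define the convex set
\[
\mathcal{T}_{k}^{s}Q=\big(Q\ominus\tfrac52sI_{k}\big)+\tfrac52(1-s)I_{k}.
\]
It increases with $Q$ and decreases with $s$. For $\lambda\in[0,1]$,
\[
\lambda\mathcal{T}_{k}^{s}Q+(1-\lambda)\mathcal{T}_{k}^{s'}Q'\subset\mathcal{T}_{k}^{\lambda s+(1-\lambda)s'}\big(\lambda Q+(1-\lambda)Q'\big).
\]
Hence the set $\hat{K}=\{(x,s)\in\R^{r}\times[0,1]^{n}\mid x\in\mathcal{T}_{1}^{s_{1}}\cdots\mathcal{T}_{n}^{s_{n}}K\}$ is convex.

\textbf{Step 2.} For a function $q\geq0$, let $\mathcal{M}_{k}^{0}q$ be one half of the maximum, and $\mathcal{M}_{k}^{1}q$ one half of the minimum, of the two translates $q(\cdot\pm\frac52a_{k})$. If $q$ vanishes outside a convex set $Q$, then $\mathcal{M}_{k}^{s}q$ vanishes outside $\mathcal{T}_{k}^{s}Q$ for $s\in\{0,1\}$. The sum $\mathcal{M}_{k}^{0}q+\mathcal{M}_{k}^{1}q$ has the same mass and first moment as $q$. Thus
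\[
(x,s)\mapsto(\mathcal{M}_{1}^{s_{1}}\cdots\mathcal{M}_{n}^{s_{n}}p)(x)
\]
is a probability density on $\R^{r}\times\{0,1\}^{n}$ which is concentrated on $\hat{K}$. Its barycenter has the form $(\mu,\bar{s})$ and lies in $\hat{K}$.

The operators commute with translations. Since sorting two numbers does not increase $\ell^{1}$-distances,
\[
\sum_{s=0,1}\Vert\mathcal{M}_{k}^{s}q-\mathcal{M}_{k}^{s}q'\Vert_{1}\leq\Vert q-q'\Vert_{1}.
\]
Summing over the $2^{n-k}$ functions $q=\mathcal{M}_{k+1}^{s_{k+1}}\cdots\mathcal{M}_{n}^{s_{n}}p$, we obtain
\[
\bar{s}_{k}=\sum_{q}\int\mathcal{M}_{k}^{1}q=\frac12-\frac14\sum_{q}\Vert q(\cdot+5a_{k})-q\Vert_{1}\geq\frac12-\frac14\Vert p(\cdot+5a_{k})-p\Vert_{1}.
\]
By (\ref{fisher}) the last norm is at most $5/\sqrt{160}<2/5$. Hence $\bar s_k\geq 2/5$, and $\mu\in\mathcal{T}_{1}^{2/5}\cdots\mathcal{T}_{n}^{2/5}K$.

\textbf{Step 3.} Let $x\in\mathcal{T}_{k}^{2/5}Q=(Q\ominus I_{k})+\frac32I_{k}$. Then $x+[c-1,c+1]a_{k}\subset Q$ for some $|c|\leq\frac32$. If $|\beta|\leq\frac12$, then $|c+\beta|\leq2$, so $\sigma-\beta\in[c-1,c+1]$ for some $\sigma\in\{\pm1\}$. Starting from $x=\mu$, apply this for $k=1,\dots,n$.
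\end{proof}

For the rest of this section, let $L=100$ and let $\rho(y)=L^{-1}\cos^{2}(\pi y/2L)$ for $|y|\le L$, with $\rho=0$ elsewhere. This density is tame and centered, and $J_{1}(\rho)=\pi^{2}/L^{2}$. We consider positive semidefinite matrices $G_{1},\dots,G_{n}$, positive definite matrices $H_{0},\dots,H_{n}$, and $\eta\in(0,1]$ such that
\begin{equation}
H_{k}\succeq H_{k-1}+G_{k},\qquad\tr(H_{k-1}^{-1}G_{k})\leq\eta\qquad(1\leq k\leq n). \label{GH}
\end{equation}

\begin{lemma}\label{density}
Assume (\ref{GH}). Put $\alpha=5L\sqrt{\eta}$ and $X_{k}(t)=\alpha H_{k}+\sum_{j\leq k}t_{j}G_{j}$ for $t\in\R^{n}$. There is a tame density $p$, supported in the open convex set
\[
O=\{t\in\R^n\mid X_{k}(t)\succ0\text{ for all }k\},
\]
such that $J_{e_{j}}(p)\leq2\pi^{2}/L^{2}$ and the barycenter satisfies $0\leq\mu_{j}\leq2L\sqrt{\eta}$ for all $j$.
\end{lemma}

\begin{proof}
Let $y_{1},\dots,y_{n}$ be independent with density $\rho$. Define recursively
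\begin{equation}
\lambda_{k}=\tr(X_{k-1}^{-1}G_{k}),\qquad t_{k}=y_{k}+\min\{8L^{2}\lambda_{k},L\}. \label{feedback}
\end{equation}
Let $\mathcal{E}_{k}$ be the event $8L\lambda_{k}<1$. Outside $\mathcal{E}_{k}$ we have $t_{k}\geq0$, and on $\mathcal{E}_{k}$ we have $|t_{k}|\lambda_{k}\leq\frac14$. Since $G_{k}\preceq\lambda_{k}X_{k-1}$, in both cases
\[
X_{k}\succeq Y_{k}:=X_{k-1}+t_{k}G_{k}\succ0.
\]
So the recursion is well defined, and it maps $[-L,L]^{n}$ continuously onto a compact subset of $O$. As $\lambda_{k}$ depends only on $t_{1},\dots,t_{k-1}$, the vector $t$ has the density $p(t)=\prod_{k}\rho(y_{k}(t))$ on $O$, with $y_k(t)$ determined by (\ref{feedback}). The functions $y_{k}(t)$ are locally Lipschitz on $O$, so $p$ is tame.

\textbf{Step 1.} Fix a matrix $P\succeq0$ and put
\[
r=\tr(PX_{k-1}^{-1}),\qquad q=\tr(PX_{k-1}^{-1}G_{k}X_{k-1}^{-1}).
\]
Then $0\leq q\leq\lambda_{k}r$. Writing $\E_{k}$ for the expectation over $y_{k}$, we claim that
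\begin{equation}
\E_{k}\big(\tr(PY_{k}^{-1})\big)^{2}\leq r^{2}-3L^{2}q^{2}\mathbf{1}_{\mathcal{E}_{k}}. \label{onestep}
\end{equation}
Outside $\mathcal{E}_{k}$ this follows from $Y_{k}\succeq X_{k-1}$. On $\mathcal{E}_{k}$, every eigenvalue $g\in[0,\lambda_{k}]$ of $X_{k-1}^{-1/2}G_{k}X_{k-1}^{-1/2}$ satisfies
\[
\frac{1}{1+t_{k}g}=1-t_kg+\frac{t_k^2g^2}{1+t_kg}\leq1-\zeta g,\qquad\zeta:=t_{k}-2\lambda_{k}t_{k}^{2}.
\]
Hence $0\leq\tr(PY_{k}^{-1})\leq r-\zeta q$. From $\E_{k}t_{k}=8L^{2}\lambda_{k}$, $\E_{k}t_{k}^{2}\leq2L^{2}$, and $|\zeta|\leq\frac32|t_{k}|$ we get $\E_{k}\zeta\geq4L^{2}\lambda_{k}$ and $\E_{k}\zeta^{2}\leq5L^{2}$. Therefore
\[
\E_{k}(r-\zeta q)^{2}\leq r^{2}-8L^{2}\lambda_{k}rq+5L^{2}q^{2}\leq r^{2}-3L^{2}q^{2}.
\]

\textbf{Step 2.} We show by induction that, for every fixed vector $x$,
\begin{equation}
\Vert x^{\top}X_{k}^{-1}x\Vert_{\mathrm{L}^{2}}\leq x^{\top}(\alpha H_{k})^{-1}x, \label{moment}
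\end{equation}
where the norm is the root mean square. For $k=0$ equality holds. For $Y\succ0$ and $\Delta\succeq0$ one has
\begin{equation}
x^{\top}(Y+\Delta)^{-1}x=\min_{z}\big\{(x-\Delta z)^{\top}Y^{-1}(x-\Delta z)+z^{\top}\Delta z\big\}, \label{parallel}
\end{equation}
with the minimum at $z=(Y+\Delta)^{-1}x$. Take $\Delta=\alpha(H_{k}-H_{k-1})$, so that $X_{k}=Y_{k}+\Delta$. Fix a deterministic $z$ and let $x'=x-\Delta z$. By (\ref{parallel}), by (\ref{onestep}) with $P=x'x'^{\top}$, and by the induction hypothesis,
\[
\Vert x^{\top}X_{k}^{-1}x\Vert_{\mathrm{L}^{2}}\leq\Vert x'^{\top}Y_{k}^{-1}x'\Vert_{\mathrm{L}^{2}}+z^{\top}\Delta z\leq x'^{\top}(\alpha H_{k-1})^{-1}x'+z^{\top}\Delta z.
\]
Minimizing over $z$ by (\ref{parallel}) proves (\ref{moment}). Writing $G_{j}$ as a sum of matrices $xx^\top$, we deduce
\begin{equation}
\Vert\lambda_{j}\Vert_{\mathrm{L}^{2}}\leq\eta/\alpha,\qquad\Vert\tr(G_{j}X_{j}^{-1})\Vert_{\mathrm{L}^{2}}\leq\eta/\alpha. \label{moment2}
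\end{equation}
In particular, $0\leq\mu_{j}\leq8L^{2}\eta/\alpha\leq2L\sqrt{\eta}$.

\textbf{Step 3.} Fix $j$ and let $q_{k}=\tr(G_{j}X_{k-1}^{-1}G_{k}X_{k-1}^{-1})$ for $k>j$. Apply (\ref{onestep}) with $P=G_{j}$, use $X_{k}\succeq Y_{k}$, and sum over $k>j$. The sum telescopes, and (\ref{moment2}) gives
\[
3L^{2}\sum_{k>j}\E(q_{k}^{2}\mathbf{1}_{\mathcal{E}_{k}})\leq\frac{\eta^{2}}{\alpha^{2}}\leq\frac{1}{25L^{2}}.
\]
Almost everywhere, $\partial y_{k}/\partial t_{j}$ equals $0$ for $k<j$, equals $1$ for $k=j$, and equals $8L^{2}q_{k}\mathbf{1}_{\mathcal{E}_{k}}$ for $k>j$. It is a bounded function of $y_{1},\dots,y_{k-1}$. The variables $(\rho'/\rho)(y_{k})$ are independent, with mean $0$ and variance $\pi^{2}/L^{2}$. Hence the mixed terms vanish in
\[
J_{e_{j}}(p)=\E\Big(\sum_{k}\frac{\rho'}{\rho}(y_{k})\frac{\partial y_{k}}{\partial t_{j}}\Big)^{2}=\frac{\pi^{2}}{L^{2}}\Big(1+64L^{4}\sum_{k>j}\E(q_{k}^{2}\mathbf{1}_{\mathcal{E}_{k}})\Big),
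\]
and the last bracket is at most $1+64/75<2$.
\end{proof}

\begin{theorem}\label{balance}
Assume (\ref{GH}), and let $a_{1},\dots,a_{n}\in\ell^{2}$ have norm at most one. For every offset rule there are signs such that
\[
\Big\Vert\sum_{j\leq n}\xi_{j}a_{j}\Big\Vert_{\infty}\leq100\qquad\text{and}\qquad\pm\sum_{j\leq k}\xi_{j}G_{j}\preceq700\sqrt{\eta}\,H_{k}\quad\text{for all }k\leq n.
\]
\end{theorem}

\begin{proof}
There are only finitely many sign vectors, so by truncation we may suppose that $a_{j}\in\R^{r}$. Take $p$ from Lemma \ref{density} and consider the density $p\otimes p\otimes\rho^{\otimes r}$ on $O\times O\times[-L,L]^{r}$. By (\ref{fisher}), its Fisher information in direction $(e_{j},-e_{j},a_{j})$ is at most $5\pi^{2}/L^{2}<1/160$. Lemma \ref{signing} gives signs with $\Vert\sum_j\xi_{j}a_{j}\Vert_{\infty}\leq L$ and $\mu\pm\xi\in O$. The latter means that
\[
\mp\sum_{j\leq k}\xi_{j}G_{j}\prec\alpha H_{k}+\sum_{j\leq k}\mu_{j}G_{j}\quad\text{for all }k.
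\]
Since $\sum_{j\le k}G_j\preceq H_k$, the right-hand side is at most $7L\sqrt{\eta}\,H_{k}$.
\end{proof}

Taking $G_{j}=0$ gives the vector estimate alone. If $\sum_{j}G_{j}=I$ and $\tr G_j\le\eta$, one can take zero offsets and $H_{k}=I+\sum_{j\leq k}G_{j}$. The case $k=n$ is then, up to the constant, the two-part partition theorem of \cite{MSS}.

\section{Series with restricted coefficients\label{s4}}

We choose coordinates in $\R^{m}$ such that
\begin{equation}
U-U\subset[-2,2]^{m}\quad\text{and}\quad c_{i}\pm e_{i}\in\Omega\ \text{ for suitable }c_{1},\dots,c_{m}\in U. \label{normal}
\end{equation}
By Cramer's rule, this is achieved by any basis taken from $\frac12(\Omega-\Omega)$ whose determinant has maximal modulus. Since $\pm2e_{i}\in U-U\subset2\kappa U$, it follows that
\begin{equation}
[-1,1]^{m}\subset\kappa mU,\qquad\Vert u\Vert_{2}\leq2\sqrt{m}\ \text{ for }u\in U-U\supset U. \label{radii}
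\end{equation}

Let $(\Gamma_{k})_{k\in\N}$ be any sequence of real $d\times m$ matrices with $\sum_k\Vert\Gamma_{k}\Vert<\infty$. Put
\[
F(\Omega)=\Big\{\sum_{k}\Gamma_{k}u_{k}\ \Big|\ u_{k}\in\Omega\Big\},\qquad W_{k}=\sum_{\nu>k}\Gamma_{\nu}\Gamma_{\nu}^{\top}.
\]
In this section we assume that, for some $\eta>0$,
\begin{equation}
W_{k}\succ0\quad\text{and}\quad\tr(\Gamma_{k}^{\top}W_{k}^{-1}\Gamma_{k})\leq\eta\qquad\text{for all }k\in\N. \label{lev}
\end{equation}
We will use the least squares formula: if $(g_{\nu})$ is a summable family of vectors with $V=\sum_\nu g_{\nu}g_{\nu}^{\top}\succ0$, then every vector $x$ satisfies
\begin{equation}
x=\sum_{\nu}a_{\nu}g_{\nu},\quad\text{where }a_{\nu}=g_{\nu}^{\top}V^{-1}x\ \text{ and }\ \sum_{\nu}a_{\nu}^{2}=x^{\top}V^{-1}x. \label{ls}
\end{equation}

Let $\varepsilon=(8000\kappa m^{3/2})^{-1}$, and let $l$ be the largest integer with $2^{l}\eta\leq\varepsilon^{2}$. For $T\subset\N$ put
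\[
W_{k}^{i}(T)=\sum_{\nu\in T,\ \nu>k}\Gamma_{\nu}e_{i}e_{i}^{\top}\Gamma_{\nu}^{\top},\qquad W_{k}(T)=\sum_{i=1}^{m}W_{k}^{i}(T).
\]

\begin{definition}
Let $0\leq j\leq l$ and $\delta_{j}=4000\sqrt{2^{j}\eta}$. A set $T\subset\N$ has level $j$ if
\[
\pm\big(2^{j}W_{k}^{i}(T)-W_{k}^{i}(\N)\big)\preceq\delta_{j}W_{k}\quad\text{for all }k\in\N\text{ and }1\le i\le m.
\]
\end{definition}

The set $\N$ has level $0$. Since $m\delta_{j}\leq\frac12$, every set of level $j$ satisfies
\begin{equation}
\tfrac12W_{k}\preceq2^{j}W_{k}(T)\preceq\tfrac32W_{k}. \label{level}
\end{equation}
Iterated halving is a familiar way to use the theorem of \cite{MSS}, cf.\ \cite{NOU}. The next lemma halves all tails at once.

\begin{lemma}\label{halving}
Let $T$ and $R$ have level $j<l$, and let $z_{k}\in\R^{m}$, $k\in T$, satisfy $\Vert z_{k}\Vert_{2}\leq\zeta$. Then $T$ can be partitioned into sets $T^{+},T^{-}$ of level $j+1$ such that
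\[
\sum_{k\in T^{+}}\Gamma_{k}z_{k}-\sum_{k\in T^{-}}\Gamma_{k}z_{k}=\sum_{k\in R}\Gamma_{k}w_{k}\quad\text{with }\Vert w_{k}\Vert_{\infty}\leq b:=150\zeta\sqrt{2^{j}\eta}.
\]
\end{lemma}

\begin{proof}
Put $\eta'=2^{j+1}\eta\leq1$. By (\ref{lev}), (\ref{ls}), and (\ref{level}), each $\Gamma_{k}z_{k}$ is a combination of the columns of the matrices $\Gamma_{\nu}$, $\nu\in R$, with a coefficient sequence of $\ell^{2}$-norm at most $\zeta\sqrt{\eta'}$.

Fix $n$ and list $T\cap[1,n]$ in decreasing order as $k_{1}>k_{2}>\cdots$. Let $G_{s}$ be block diagonal with the $m$ blocks $\Gamma_{k_{s}}e_{i}e_{i}^{\top}\Gamma_{k_{s}}^{\top}$. Let $H_{0}$ and $H_{s}$ be block diagonal with $m$ copies of $W_{n}(T)$ and of $W_{k_{s}-1}(T)$, respectively. The blocks of $H_{s-1}$ equal $W_{k_{s}}(T)$, so (\ref{GH}) holds with $\eta'$.

Apply Theorem \ref{balance} with zero offsets to these matrices and to the rescaled coefficient sequences. It gives signs $\sigma_{\nu}$ such that $\sum_{\nu\in T,\,\nu\leq n}\sigma_{\nu}\Gamma_{\nu}z_{\nu}$ lies in the compact set $\sum_{k\in R}\Gamma_{k}[-b,b]^{m}$, and
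\[
\pm\sum_{\nu\in T,\ k<\nu\leq n}\sigma_{\nu}\Gamma_{\nu}e_{i}e_{i}^{\top}\Gamma_{\nu}^{\top}\preceq700\sqrt{\eta'}\,W_{k}(T)\quad\text{for all }k,i.
\]
Along a subsequence $n\rightarrow\infty$ the signs converge pointwise, and both statements pass to the limit. Put $T^{\pm}=\{\nu\in T\mid\sigma_{\nu}=\pm1\}$. For $T'\in\{T^+,T^-\}$, the last display and (\ref{level}) give
\[
\pm\big(2^{j+1}W_{k}^{i}(T')-2^{j}W_{k}^{i}(T)\big)\preceq1050\sqrt{\eta'}\,W_{k}\preceq(\delta_{j+1}-\delta_{j})W_{k}.
\]
Thus both sets have level $j+1$.
\end{proof}

\begin{theorem}\label{series}
Assume (\ref{normal}) and (\ref{lev}), and let $C_{0}=2\cdot10^{9}$. If $\theta:=1-C_{0}\kappa^{3}m^{4}\eta\geq0$, then $\theta F(U)\subset F(\Omega)$.
\end{theorem}

The proof collects the small slack of all coefficients on a sparse set $S$ of times. The coefficients outside $S$ are then rounded to $\Omega$, and those in $S$ cancel the rounding error exactly.

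\medskip

\begin{proof}
Let $x=\sum_{k}\Gamma_{k}v_{k}$ with $v_{k}\in\theta U$.

\textbf{Step 1.} Choose $j_{0}$ with $2m\leq2^{j_{0}}<4m$, and put $t_{j}=2^{j-l}$. Since $2^{-l}<2\eta/\varepsilon^{2}$,
\begin{equation}
3\kappa t_{j_{0}}\leq24\kappa m\eta/\varepsilon^{2}\leq1-\theta\leq1. \label{start}
\end{equation}
In particular, $j_{0}<l$. Repeated use of Lemma \ref{halving} with $z_{k}=0$ gives $2m$ disjoint sets of level $j_{0}$. Assign two of them to each $i\in\{1,\dots,m\}$.

\textbf{Step 2.} Fix $i$, and call its two sets $T_{j_{0}}$ and $R_{j_{0}}$. We change the coefficients on these sets, keeping them in $U$ and keeping $x$ fixed, until they equal $c_{i}$ on a set of level $l$.

By (\ref{start}), $v_{k}-t_{j_{0}}c_{i}\in(1-2t_{j_{0}})U$. Hence for $k\in T_{j_{0}}$ there is $v_{k}'\in U$ such that the curve
\[
y_{k}(t)=(1-2t+t^{3/2})v_{k}'+tc_{i}
\]
satisfies $y_{k}(t_{j_{0}})=v_{k}$. Note that $y_{k}(1)=c_{i}$. For $j=j_{0},\dots,l$ we construct disjoint sets $T_{j},R_{j}$ of level $j$ such that the current coefficients
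\begin{equation}
\text{equal }y_{k}(t_{j})\text{ for }k\in T_{j}\quad\text{and lie in }\big(1-\tfrac14t_{j}^{3/2}\big)U\text{ for }k\in R_{j}. \label{inv}
\end{equation}
For $j=j_{0}$ this holds by (\ref{start}).

Suppose that (\ref{inv}) holds for some $j<l$. Put $z_{k}=y_{k}(t_{j+1})-y_{k}(t_{j})$ for $k\in T_{j}$. By (\ref{radii}), $\Vert z_{k}\Vert_{2}\leq6\sqrt{m}\,t_{j}$. Apply Lemma \ref{halving} to $T_{j}$ and $R_{j}$, and set $T_{j+1}=T^{+}$ and $R_{j+1}=T^{-}$. Add $z_{k}$ to the coefficients on $T_{j+1}$, subtract $z_{k}$ on $R_{j+1}$, and subtract $w_{k}$ on $R_{j}$. This does not change $x$. Since $2^{j}\eta\leq t_{j}\varepsilon^{2}$,
\[
\Vert w_{k}\Vert_{\infty}\leq900\sqrt{m}\,\varepsilon\,t_{j}^{3/2}\leq\frac{t_{j}^{3/2}}{4\kappa m}.
\]
By (\ref{radii}) the coefficients on $R_{j}$ remain in $U$, and they are not changed again in this step. On $T_{j+1}$ the new coefficients are $y_k(t_{j+1})$, and on $R_{j+1}$ they are
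\[
2y_{k}(t_{j})-y_{k}(t_{j+1})=\big(1-(1-2^{-1/2})\,t_{j+1}^{3/2}\big)v_{k}'.
\]
As $1-2^{-1/2}>\frac14$, this proves (\ref{inv}) for $j+1$.

Put $S_{i}=T_{l}$. After doing this for every $i$, we have $x=\sum_k\Gamma_{k}v_{k}$ with new coefficients $v_{k}\in U$, and $v_{k}=c_{i}$ on disjoint sets $S_{i}$ of level $l$.

\textbf{Step 3.} Let $S=\bigcup_i S_{i}$, put $g_{k}=\Gamma_{k}e_{i}$ for $k\in S_{i}$, and let $Z=\sum_{k\in S}[-1,1]g_{k}$. By the definition of level,
\[
\sum_{\nu\in S,\ \nu>k}g_{\nu}g_{\nu}^{\top}=\sum_{i}W_{k}^{i}(S_{i})\succeq2^{-l}(1-m\delta_{l})W_{k}\succeq2^{-l-1}W_{k}.
\]
So (\ref{lev}) and (\ref{ls}) give, for all $k\in\N$ and $z\in\R^{m}$,
\begin{equation}
\Gamma_{k}z=\sum_{\nu\in S,\ \nu>k}a_{\nu}g_{\nu}\quad\text{with }\sum_{\nu}a_{\nu}^{2}\leq2\varepsilon^{2}\Vert z\Vert_{2}^{2}. \label{absorb}
\end{equation}
Theorem \ref{balance} and compactness now show that for any vectors $z_k$, $k\notin S$, with $\Vert z_{k}\Vert_{2}\leq\zeta$ there are signs with
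\begin{equation}
\sum_{k\notin S}\sigma_{k}\Gamma_{k}z_{k}\in150\,\varepsilon\zeta Z. \label{round}
\end{equation}

We use the dyadic rounding of Lov\'{a}sz, Spencer, and Vesztergombi \cite{LSV}. Write each $v_{k}$, $k\notin S$, as a convex combination of $m+1$ points of $\Omega$. Suppose first that all weights are multiples of $2^{-n}$ for one $n\geq1$. For each $k$, the number of weights which are odd multiples of $2^{-n}$ is even. Raise half of them by $2^{-n}$ and lower the other half by $2^{-n}$, or do the opposite. These two options change $v_{k}$ by $\pm z_{k}$, where $\Vert z_{k}\Vert_{2}\leq2^{1-n}m^{3/2}$ by (\ref{radii}). Choose between them by (\ref{round}). All weights are now multiples of $2^{1-n}$.

After $n$ such rounds we have points $u_{k}\in\Omega$. Since $300\,\varepsilon m^{3/2}\leq\frac14$, they satisfy
\begin{equation}
\sum_{k\notin S}\Gamma_{k}(v_{k}-u_{k})=\sum_{k\in S}\alpha_{k}g_{k}\quad\text{with }|\alpha_{k}|\leq\tfrac14. \label{error}
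\end{equation}
General weights can be approximated by dyadic ones uniformly in $k$, so (\ref{error}) holds in general by compactness.

\textbf{Step 4.} In this step all indices lie in $S$. By (\ref{absorb}), $g_{k}=\sum_{\nu}a_{\nu k}g_{\nu}$, where $a_{\nu k}=0$ for $\nu\leq k$ and $\sum_{\nu}a_{\nu k}^{2}\leq2\varepsilon^{2}$. As in noise shaping, cf.\ \cite{Gun}, we pass each error on to later times. Define an offset rule recursively by letting $\beta_{\nu}$ be the point of $[-\frac12,\frac12]$ nearest to
\[
\alpha_{\nu}-\sum_{k<\nu}a_{\nu k}\xi_{k},\qquad\xi_{k}=\sigma_{k}-\beta_{k}.
\]
For each $n$, Theorem \ref{balance} gives signs $\sigma_{k}$, $k\leq n$, such that all numbers $b_{\nu}=\sum_{k\leq n}a_{\nu k}\xi_{k}$ satisfy $|b_{\nu}|\leq150\varepsilon\leq\frac14$. Then $|\alpha_\nu-b_\nu|\le\frac12$, and hence $\beta_{\nu}=\alpha_{\nu}-b_{\nu}$ for $\nu\leq n$. Therefore
\[
\sum_{k\leq n}\sigma_{k}g_{k}=\sum_{k\leq n}\beta_{k}g_{k}+\sum_{\nu}b_{\nu}g_{\nu}=\sum_{k\leq n}\alpha_{k}g_{k}+\sum_{\nu>n}b_{\nu}g_{\nu}.
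\]
Letting $n\rightarrow\infty$ along a subsequence, we find signs with $\sum_{k\in S}\sigma_{k}g_{k}=\sum_{k\in S}\alpha_{k}g_{k}$. For $k\in S_{i}$ put $u_{k}=c_{i}+\sigma_{k}e_{i}\in\Omega$. Together with (\ref{error}) this gives $x=\sum_{k\in\N}\Gamma_{k}u_{k}$.
\end{proof}

\section{The bang-bang principle for linear systems\label{s5}}

For $N\geq2$ let $\Omega_{N}$ consist of $N$ equally spaced points from $-1$ to $1$. The following theorem is our main result.

\begin{theorem}\label{main}
Consider system (\ref{sys}) with $A$ invertible and hyperbolic and $(A,B)$ controllable. Let $\Omega$ be compact, and let $U=\conv\Omega$ be a neighborhood of $0$ with $-U\subset\kappa U$. Put $C_{0}=2\cdot10^{9}$.

(i) Let $C=C_{0}\kappa^{3}m^{4}$ and $\theta^{\pm}=1-C(e^{2h^{\pm}}-1)$. For each sign with $\theta^{\pm}\geq0$ one has $\theta^{\pm}F^{\pm}(U)\subset F^{\pm}(\Omega)$. In particular, if $\theta=1-C(e^{2h}-1)\geq0$, then
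\[
\theta\overline{D}\subset\overline{D_{\Omega}}\subset\overline{D}.
\]

(ii) For $\Omega=(\Omega_{N})^{m}$, assertion (i) holds with $C=C_{0}/(N-1)$, for all $d$ and $m$.

(iii) For all $h>0$ and $N\geq2$ there is such a system with $d=2$, $m=1$, $\Omega=\Omega_{N}$, $h^{+}=h$, and $h^{-}=0$, for which $\theta\overline{D}\subset\overline{D_{\Omega}}$ with $\theta\in[0,1]$ implies
\[
1-\theta\geq\frac{2\tanh(h/6)}{N-1}.
\]
\end{theorem}

\begin{proof}
(i) A linear change of the input coordinates does not affect $h^{\pm}$, $\kappa$, or the sets in question, so we may assume (\ref{normal}). By Lemma \ref{gram}, condition (\ref{lev}) holds for $(\Gamma_{k}^{\pm})$ with $\eta=e^{2h^{\pm}}-1$. Apply Theorem \ref{series} on each nontrivial subspace, and then Proposition \ref{structure}.

(ii) Replace each $\Gamma_{k}=\Gamma_k^\pm$ by a block of $m(N-1)$ vectors in which every column of $\Gamma_{k}/(N-1)$ occurs $N-1$ times. The Gramian of the blocks after the $k$th one is $W_{k}/(N-1)$. So the new sequence of vectors satisfies (\ref{lev}) with $\eta=(e^{2h^{\pm}}-1)/(N-1)$. Apply Theorem \ref{series} to it with the scalar range $\{\pm1\}$. The assertion follows, since every mean of $N-1$ signs lies in $\Omega_{N}$.

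(iii) Let $r=e^{-h/3}$, $A=\mathrm{diag}(r^{-1},r^{-2})$, and $B=-(r^{-1},r^{-2})^{\top}$. Then $\Gamma_{k+1}^{+}=(r^{k},r^{2k})^{\top}$. The inclusion persists when $\theta$ decreases, so it suffices to treat $\theta<1$. The point $-\theta\sum_{k}\Gamma_{k}^{+}$ lies in $F^{+}(\Omega_{N})$. With $s=(1-\theta)(N-1)/2>0$, this means that there are integers $n_{k}\geq0$ with
\[
\sum_{k\geq0}n_{k}r^{k}=\frac{s}{1-r},\qquad\sum_{k\geq0}n_{k}r^{2k}=\frac{s}{1-r^{2}}.
\]
Since $n_k\le n_k^2$, the second sum is at most the square of the first. Hence $s\geq(1-r)/(1+r)=\tanh(h/6)$.
\end{proof}

\begin{remark}
Suppose that (\ref{sys}) arises by sampling a hyperbolic continuous-time system with period $\tau$, and that the sampled pair is controllable. Then $h$ is proportional to $\tau$. So the loss for sampled bang-bang controls is $O(\tau)$ as $\tau\to0$. The constant depends on the system matrices only through the sums of the positive and of the negative real parts of the eigenvalues.
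\end{remark}

We have made no effort to reduce $C_{0}$. For moderate $h$, the following independent estimate is more useful.

\begin{proposition}\label{explicit}
In the situation of Theorem \ref{main}, suppose that $U=-U$ and $\Omega+cU=(1+c)U$ for some $c\geq0$. Let $\gamma>1$ satisfy $\log\gamma+1/\gamma-1\geq h$. If $\theta=1-c(\gamma-1)\geq0$, then $\theta\overline{D}\subset\overline{D_{\Omega}}$.
\end{proposition}

\begin{proof}
By Proposition \ref{structure} and time reversal we may assume that $A$ is expanding. Put $V=BU$ and $\mathcal{P}_{s}K=(K\ominus sV)+\gamma sV$.

Let $K$ be a symmetric convex body. The function $\phi(s)=\vol(K\ominus sV)$ is continuous, decreases to $0$, and is log-concave by the Brunn--Minkowski inequality. Put $\tau=1-1/\gamma$ and choose $s$ with $\phi(s)=e^{-\tau}\phi(0)$. By log-concavity, the right derivative satisfies $-s\phi'(s)\geq\tau\phi(s)$. By Aleksandrov's variational formula \cite[Lemma 7.5.3]{Sch}, $-\phi'(s)$ is the linear coefficient of the polynomial $t\mapsto\vol((K\ominus sV)+tV)$. All coefficients of this polynomial are nonnegative. Hence
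\[
\vol\mathcal{P}_{s}K\geq(1+\gamma\tau)\phi(s)=\gamma e^{-\tau}\vol K\geq|\det A|\vol K.
\]

Iteration gives symmetric convex bodies $K_{k+1}=A^{-1}\mathcal{P}_{s_{k}}K_{k}$ of nondecreasing volume. Let $r_{k}$ be their radii in a norm with $\Vert A^{-1}\Vert<1$, and let $\Sigma_{n}=\sum_{k<n}s_{k}$. From $r_{k+1}\leq\Vert A^{-1}\Vert r_{k}+O(s_{k})$ we get $\sum_{k<n}r_{k}=O(1+\Sigma_{n})$. The $r_{k}$ are bounded away from zero, so $\Sigma_{n}\rightarrow\infty$. Thus the sets $S_{n}=\Sigma_{n}^{-1}\sum_{k<n}K_{k}$ are uniformly bounded, and they contain $0$. Adding the recursions gives
\[
AS_{n}\subset\mathcal{P}_{1}S_{n}+\Sigma_{n}^{-1}AK_{0}.
\]
A Hausdorff limit point $S$ therefore satisfies $0\in S$ and $AS\subset(S\ominus V)+\gamma V$.

Let $Q=\theta\overline{D}+cS$. We have $A\overline{D}=\overline{D}+V$ and $(\theta+c\gamma)V=(1+c)V=cV-B\Omega$. It follows that $AQ\subset Q-B\Omega$. So every point of $Q$ has a bounded forward solution with controls in $\Omega$, and hence lies in $F^{+}(\Omega)$.
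\end{proof}

\begin{remark}
For $\Omega=(\Omega_{N})^{m}$ one can take $c=1/(N-1)$. The best choice of $\gamma$ satisfies $\gamma-1\sim\sqrt{2h}$ as $h\rightarrow0$. For $N=2$ one gets $\theta>0$ whenever $h<\log2-\frac12$. In the setting of Hare and Sidorov \cite[Remark 1.2]{HS}, this gives interior points for $|\det M|>\sqrt{e}/2$ in every dimension. Theorem \ref{main} says much more as $|\det M|\to1$: the attractor then contains its convex hull scaled by $1-O(1-|\det M|)$, with an absolute constant.
\end{remark}

\section{Invariance pressure for nonconvex control ranges\label{s6}}

Let $K\subset Q$ be compact sets and $f\in C(\Omega,\R)$. A set $\mathcal{S}$ of controls with values in $\Omega$ is $(n,K,Q)$-spanning if every $x\in K$ is kept in $Q$ up to time $n$ by some $u\in\mathcal{S}$. As in \cite{CCS}, the invariance pressure is
\[
P_{inv}(f,K,Q)=\limsup_{n\rightarrow\infty}\frac1n\log\inf_{\mathcal{S}}\sum_{u\in\mathcal{S}}e^{f(u_{0})+\cdots+f(u_{n-1})},
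\]
where $\mathcal S$ ranges over the $(n,K,Q)$-spanning sets. The formula $h^{+}+\min f$ of \cite[Theorem 32]{CCS} is proved there for convex control ranges. For small entropy it persists for all $\Omega$ up to an error of order $h^{+}$.

\begin{theorem}\label{pressure}
In the situation of Theorem \ref{main}(i), assume that $16C(e^{2h}-1)\leq1$. Let $K\subset\frac14\overline{D}$ be compact with positive volume. Then for every $f\in C(\Omega,\R)$,
\[
0\leq P_{inv}(f,K,\overline{D_{\Omega}})-h^{+}-\min f\leq32C(e^{2h^{+}}-1)(\max f-\min f).
\]
In particular, the invariance entropy $P_{inv}(0,K,\overline{D_{\Omega}})$ equals $h^{+}$.
\end{theorem}

\begin{proof}
Theorem \ref{main} gives $\frac34F^{\pm}(U)\subset F^{\pm}(\Omega)$. Let $\omega\in\Omega$ minimize $f$. If $h^{+}=0$, the constant control $\omega$ forms a spanning set, and the assertion follows. So let $h^{+}>0$, assume (\ref{normal}), and write $F=F^{+}(U)$, $\Gamma_{k}=\Gamma_{k}^{+}$, and $\eta=e^{2h^{+}}-1$.

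The unstable components of the states served by one control lie in a translate of $A^{-n}F$. Hence every spanning set has at least $e^{nh^{+}}\vol(\pi^{+}K)/\vol F$ elements. This proves the lower bound.

For the upper bound, let $j\geq0$ be maximal with $16C2^{j}\eta\leq1$. Then $j\leq l$ and $2^{-j}<32C\eta$. Since $F$ is a neighborhood of $0$ in the unstable subspace, there is $n_{0}$ with
\[
\tfrac14F-\sum_{k>n_{0}}\Gamma_{k}U\subset\tfrac12\sum_{k\leq n_{0}}\Gamma_{k}U.
\]
Let $n>n_{0}$. By Lemma \ref{halving}, $\N$ splits into $2^{j}$ sets of level $j$. One of them, say $T$, has at most $2^{-j}n$ elements in $[1,n]$. Let $I=\{n_{0}+1,\dots,n\}\setminus T$. Put $\Gamma_{k}'=0$ for $k\in I$, $\Gamma_{k}'=\frac12\Gamma_{k}$ for $k>n$, and $\Gamma_{k}'=\Gamma_{k}$ otherwise. By (\ref{level}), this sequence satisfies (\ref{lev}) with the constant $2^{j+3}\eta\leq1/(2C)$.

For $y\in\frac14F$, the point $y-\sum_{k\in I}\Gamma_{k}\omega$ lies in $\frac12\sum_{k}\Gamma_{k}'U$. Theorem \ref{series} therefore gives
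\[
y\in\sum_{k=1}^{n}\Gamma_{k}u_{k-1}+\tfrac12A^{-n}F,
\]
where $u_{0},\dots,u_{n-1}\in\Omega$ and at most $n_{0}+2^{-j}n$ of them differ from $\omega$. Let $x\in K$ satisfy $\pi^{+}x\in y+\frac14A^{-n}F$. Since $\frac34F\subset F^{+}(\Omega)$ and $\pi^{-}x\in F^{-}(\Omega)$, the point $x$ is the image under (\ref{coding}) of a sequence extending $u_{0},\dots,u_{n-1}$. So this control keeps $x$ in $\overline{D_{\Omega}}$ up to time $n$.

Finally, choose a cube $E$ in the unstable subspace with $E-E\subset\frac14F$, and tile this subspace by translates of $A^{-n}E$. Their diameters tend to zero, so $O(e^{nh^{+}})$ tiles meet $\frac14F$. Choosing one point $y\in\frac14F$ in each of these tiles gives a spanning set. Each of its controls satisfies
\[
\sum_{k<n}f(u_{k})\leq n\min f+(n_{0}+2^{-j}n)(\max f-\min f),
\]
and the upper bound follows.
\end{proof}

\begin{remark}
Theorem \ref{main} determines the order of the loss but not the best constant. We do not know whether $C$ can be chosen independently of $m$ for all symmetric control ranges, as it can for the grids in part (ii). The proof gives existence of the controls and does not provide an efficient algorithm.
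\end{remark}

\end{document}
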